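# The Bias of Seller-Side Experiments under Multiplicative Pacing: An Exact Criterion and a Universality Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Pacing algorithms lower a seller's ranking score as its consumption grows, and this feedback biases seller-side experiments. Zhu, Cai, Zheng and Si (2024) showed that counterfactual interleaving underestimates the effect of a uniform score boost, and left the direction of the naive design's bias open. We determine how far these conclusions can be strengthened when one slot goes to the highest score and all sellers share a smooth multiplicative pacing curve. The naive design weakly overestimates every boost in every market if and only if the curve is log-convex. For any other curve and any sufficiently small boost, its expectation can be negative and arbitrarily large relative to a positive true effect. For curves that enforce a budget, we characterize the attainable potential outcomes in a fixed interval below the budget, allowing linearly many auxiliary sellers. Outcomes must be monotone under interleaving, and the two designs must agree under global treatment and global control. There is no other constraint.

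## 1 Introduction

Advertising, shopping and video platforms often test a ranking change by applying it to a random subset of sellers. The usual concern with this naive design is cannibalization. Boosted sellers take traffic from control sellers, so the experiment overstates what a launch would deliver. The counterfactual interleaving design (Ha-Thuc et al., 2020; Nandy et al., 2021) addresses this by ranking each seller as if all its rivals were in its own group.

Zhu et al. (2024) identified a second source of interference. Platforms pace sellers, so one that has consumed more budget or inventory receives a lower score later. They proved that interleaving then underestimates the global treatment effect (GTE) of a uniform boost. In the naive design, cannibalization and pacing pull in opposite directions, and their Table 2 lists the bias as "unclear."

One might hope that cannibalization always dominates, so that the two designs bracket the truth. Failing that, one might hope that the naive estimate at least has the right sign. We study both questions in their model, with the highest-score selection rule and a common multiplicative pacing curve. Our contributions are as follows.

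1. **An exact criterion.** For any treatment curve lying above the control curve, we give a necessary and sufficient condition for the naive design to weakly overestimate in every market (Theorem 1). It holds for all uniform boosts exactly when the curve is log-convex.
2. **Sharpness and sign reversal.** Under the criterion, the two designs bracket the GTE of a uniform boost, and the bracket is sharp. For every curve that is not log-convex and every sufficiently small boost, the ratio of the naive expectation to the GTE is unbounded below (Theorem 2).
3. **Universality under budgets.** For every curve that enforces a budget and every uniform boost, we characterize all tables of potential outcomes with values in a fixed interval below the budget (Theorem 3). A table for $n$ sellers is realized with $4n+1$ auxiliary sellers.

Section 2 discusses earlier work, and Section 3 recalls the two designs. Section 4 gives the model and the results. Section 5 works through a two-seller example of sign reversal, and Section 6 concludes. Appendix A contains the proofs.

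## 2 Related Literature

### 2.1 Interference in Experiments

Cannibalization bias is studied by Blake and Coey (2014), Liu et al. (2020) and Johari et al. (2022). Johari et al. (2024) prove that customer-randomized experiments overstate the effect of sign-consistent treatments in a Markovian inventory model. Johari et al. (2023) show that price experiments can give the wrong sign for profit, although the sign for demand is correct in their model. Our reversals concern consumption itself, under a treatment whose launch weakly increases every seller's consumption.

Chawla and Syrgkanis (2026) obtain two estimators with opposite biases for small effects under two-sided randomization. Basse et al. (2016) study auction experiments with throttled budgets, and Liao et al. (2024) study interference among pacing equilibria. The closest work is Zhu et al. (2024), from which we take the dynamics, the designs and the estimator.

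### 2.2 Feedback Loops in Pacing Systems

Multiplying a score by a decreasing function of consumption is the principle behind the Balance algorithm (Kalyanasundaram and Pruhs, 2000) and the AdWords algorithm of Mehta et al. (2007). Paes Leme et al. (2024) simulate Boolean gates with return-on-spend autobidders. We share their idea of computing with market participants. Our dynamics preserve order, however, and each gate must work whichever group its own sellers are randomized into.

Our comparison lemma adapts the classical argument for cooperative differential equations (Smith, 1995). The criterion in Theorem 1 is the dispersive order (Shaked and Shanthikumar, 2007) applied to pacing curves. The operations in our constructions are min-max functions in the sense of Gunawardena (1994).

## 3 Seller-Side Experiments

Each of $N$ sellers is treated independently with probability $p\in(0,1)$. We write $z_i=1$ for treatment and $z_i=0$ for control.

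**Naive seller-side experiments.** Each seller is scored by its own group's algorithm. All scores compete with one another and with a reserve utility.

**Counterfactual interleaving design.** Both algorithms score all sellers, using their realized consumption. A seller is shown if it wins under its own group's algorithm. We consider this design for a *uniform boost*, which multiplies every score by $\alpha>1$, as in Assumption 4 of Zhu et al. (2024). The two algorithms then order the sellers identically, and treating a seller amounts to dividing its reserve by $\alpha$.

## 4 A Model of Paced Experiments and the Limits on Their Bias

### 4.1 Recommendation System Pipeline

A *pacing curve* is a twice continuously differentiable function $\lambda:[0,B)\to(0,\infty)$, where $0<B\le\infty$, such that $\lambda'<0$ and $\lambda(s)\to0$ as $s\to B$. It is *budgeted* if $B<\infty$. For $\kappa>0$, the curves $e^{-\kappa s}$ and $(1+s)^{-\kappa}$ are log-convex. The Balance curve $B-s$ and the AdWords curve $1-e^{s/B-1}$ are budgeted.

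**Assumption 1.** All sellers share a control pacing curve $\lambda^C$ and a treatment pacing curve $\lambda^T$. Their endpoints satisfy $B^T\ge B^C$, and $\lambda^T\ge\lambda^C$ on $[0,B^C)$.

A uniform boost is the case $\lambda^C=\lambda$ and $\lambda^T=\alpha\lambda$.

A *market* consists of $N$ sellers, a horizon $H$, and bounded measurable functions on $[0,H]$. These are the estimated scores $\hat e_i\ge0$, the true metrics $e_i\ge0$, and a reserve $R$ with $\inf R>0$. Consumption follows

$$S_i(0)=0,\qquad S_i'(t)=e_i(t)I_i(t),$$

where $I_i(t)\ge0$ is seller $i$'s share of the traffic and $\sum_iI_i(t)\le1$. Each seller has a ranking score $r_i$ and an effective reserve $R_i$:

| Design | $r_i$ | $R_i$ |
|---|---|---|
| Naive (NE) | $\hat e_i\lambda^T(S_i)$ if $z_i=1$, and $\hat e_i\lambda^C(S_i)$ otherwise | $R$ |
| Interleaving (CE) | $\hat e_i\lambda(S_i)$ | $\alpha^{-z_i}R$ |

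At almost every time, the shares obey two rules.

- **(R1)** $I_i>0$ only if $r_i=\max_jr_j$ and $r_i\ge R_i$.
- **(R2)** $\sum_iI_i=1$ if every seller with the highest score has $r_i>R_i$.

Away from ties, this is the selection rule (5) of Zhu et al. (2024). We also let tied sellers share traffic. Appendix A.1 shows that the trajectory $S$ exists and is unique.

Let $Y_i^{NE}(z)$ and $Y_i^{CE}(z)$ be the values of $S_i(H)$ under the two designs. They coincide at $z=\mathbf 0$ and at $z=\mathbf 1$, where we omit the superscript. The estimand and the estimator are

$$\mathrm{GTE}=\frac1N\sum_i\big(Y_i(\mathbf 1)-Y_i(\mathbf 0)\big),\qquad \widehat{\mathrm{GTE}}=\frac1N\sum_i\Big(\frac{z_i}{p}-\frac{1-z_i}{1-p}\Big)Y_i(z).$$

Write $\mu^{NE}$ and $\mu^{CE}$ for the expectation of the estimator under each design. By independence, each is an average direct effect:

$$\mu=\frac1N\sum_i\mathbb E\big[Y_i(1,z_{-i})-Y_i(0,z_{-i})\big].\tag{1}$$

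Our starting point is a monotone form of Theorem 3 of Zhu et al. (2024).

**Proposition 1.** *Under a uniform boost, every $Y_i^{CE}(z)$ is nondecreasing in every coordinate of $z$. Hence $0\le\mu^{CE}\le\mathrm{GTE}$.*

We prove this directly because the highest-score rule does not satisfy their Assumption 1(1) when $N\ge3$. That assumption makes any sum of the margins $f_i=r_i-\max(R,\max_{j\ne i}r_j)$ nondecreasing in the scores of the sellers summed over. But if $N=3$ and $r_1>r_2>r_3>R$, then $f_1+f_2+f_3=r_3-r_1$.

### 4.2 When the Naive Design Overestimates

Define the *headroom* $d(s)\ge0$ by

$$\lambda^T\big(s+d(s)\big)=\lambda^C(s).$$

It is the extra amount a treated seller can consume before its multiplier falls to that of a control seller with consumption $s$.

**Theorem 1.** *Suppose Assumption 1 holds, and fix $p\in(0,1)$. The following are equivalent.*

*(a) The headroom $d$ is nondecreasing.*

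*(b) In every market and for every $z$, treated sellers have $Y_i^{NE}(z)\ge Y_i(\mathbf 1)$ and control sellers have $Y_i^{NE}(z)\le Y_i(\mathbf 0)$.*

*(c) In every market, $\mu^{NE}\ge\mathrm{GTE}$.*

*If (a) fails, then (c) fails in a market with two sellers and $e_i=\hat e_i\in\{0,1\}$.*

**Corollary 1.** *For uniform boosts of a pacing curve $\lambda$, condition (c) holds for every $\alpha>1$ if and only if $\lambda$ is log-convex. If $\lambda$ is budgeted, (c) fails for every $\alpha>1$.*

To see the mechanism, consider a treated seller that has used up its headroom. If the headroom then shrinks, the seller becomes a weaker competitor than it would have been without treatment, and it starts giving traffic to the control group. If the headroom never shrinks, pacing can cancel the seller's advantage but cannot reverse it.

### 4.3 The Possible Values of the Two Estimates

Fix $\lambda$, $\alpha$ and $p$. Let $\mathcal K\subseteq\mathbb R^3$ be the closure of the set of positive multiples of $(\mu^{CE},\mathrm{GTE},\mu^{NE})$, taken over all markets. This set determines every homogeneous linear inequality that holds among the three quantities.

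**Theorem 2.** *Consider a uniform boost of a pacing curve $\lambda$, and any $p\in(0,1)$.*

*(a) If $d$ is nondecreasing, and in particular if $\lambda$ is log-convex, then*
$$\mathcal K=\{(t_1,t_2,t_3):0\le t_1\le t_2\le t_3\}.$$

*(b) If $\lambda$ is not log-convex, there is $\alpha_0>1$, depending only on $\lambda$, such that for $1<\alpha<\alpha_0$,*
$$\mathcal K=\{(t_1,t_2,t_3):0\le t_1\le t_2,\ t_3\in\mathbb R\}.$$
*In particular, for every $M>0$ some market has $\mathrm{GTE}>0$ and $\mu^{NE}<-M\cdot\mathrm{GTE}$. If $\lambda$ is budgeted, one can take $\alpha_0=\infty$.*

For small boosts, the infimum of $\mu^{NE}/\mathrm{GTE}$ is therefore either $1$ or $-\infty$. An arbitrarily slight failure of log-convexity moves it from one value to the other.

The reversal passes through a rival. A boosted seller holds the rival's consumption down. The rival then moves to a part of the curve where consumption matters more, so the amount it saved becomes a scoring advantage larger than the boost. When the two meet again, the boosted seller loses traffic.

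### 4.4 Budgeted Pacing Is Universal

For budgeted curves, we can go beyond expectations and describe whole tables of potential outcomes.

**Theorem 3.** *For every budgeted pacing curve $\lambda$ and every uniform boost $\alpha>1$, there is $s^*<B$ with the following property. Let $n\ge2$ and $\eta\in(0,B)$, and let*
$$y^{NE},y^{CE}:\{0,1\}^n\to[s^*,B)^n$$
*be any two functions. The following are equivalent.*

*(a) $y^{CE}$ is coordinatewise nondecreasing, $y^{NE}(\mathbf 0)=y^{CE}(\mathbf 0)$, and $y^{NE}(\mathbf 1)=y^{CE}(\mathbf 1)$.*

*(b) There is a market with $5n+1$ sellers such that, for every assignment $z\in\{0,1\}^{5n+1}$ and every $i\le n$,*
$$Y_i^{NE}(z)=y_i^{NE}(z_1,\dots,z_n),\qquad Y_i^{CE}(z)=y_i^{CE}(z_1,\dots,z_n),$$
*and the outcomes of all other sellers lie in $[B-\eta,B)$ under both designs.*

The threshold $s^*$ does not depend on $n$, $\eta$ or the tables. The auxiliary sellers are randomized like all others, and they contribute at most $\eta$ in absolute value to each of $\mu^{NE}$, $\mu^{CE}$ and the GTE.

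On this interval, then, monotonicity is the only general restriction on interleaving outcomes. Mixed naive assignments obey no restriction at all. For example, the launch can help all $n$ sellers while every mixed naive assignment of these sellers hurts all of them, and hurts the treated ones most. Changing $p$ or randomizing clusters of these sellers does not repair such a market.

**Table 1.** Bias for a uniform boost.

| Pacing curve | Naive design | Interleaving |
|---|---|---|
| Log-convex, any boost | $\mu^{NE}\ge\mathrm{GTE}$ | $0\le\mu^{CE}\le\mathrm{GTE}$ |
| Not log-convex, small boost | $\mu^{NE}/\mathrm{GTE}$ unbounded in both directions | $0\le\mu^{CE}\le\mathrm{GTE}$ |
| Budgeted, any boost | Any table in $[s^*,B)$ at mixed assignments | Any monotone table in $[s^*,B)$ |

**Remark 1.** Zhu et al. (2024) assume continuous inputs and finitely many ties. Appendix A.6 shows that the constructions for Theorems 2 and 3 can meet both requirements, at the cost of an arbitrarily small change in the outcomes.

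**Detecting interference.** Zhu et al. (2024) propose comparing the two groups under the same algorithm, and they implement this by plotting average pacing multipliers. The proof of Theorem 2(a) shows that this diagnostic can err in both directions, for every curve. In one market there, all sellers but one have trajectories that do not depend on their own assignment, yet $\mu^{CE}=\mathrm{GTE}/N$. In a market of isolated sellers, the final multipliers of the two groups differ by the full factor $\alpha$, yet there is no bias.

## 5 A Numerical Example

The constructions for Theorems 2 and 3 use periods in which a seller has a positive estimated score and a true metric of zero. Sign reversal also occurs with exact estimates.

Take two sellers, the Balance curve $\lambda(s)=22-s$, and $\alpha=1.1$. There are five sessions. In each, eligible sellers have $e_i=\hat e_i=1$ and the others have $e_i=\hat e_i=0$. When both are eligible, the higher score receives all traffic until the scores meet, and they stay equal afterwards.

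**Table 2.** Remaining budgets after each session under the naive design.

| Eligible | Length | $R$ | $z=(0,0)$ | $z=(1,1)$ | $z=(1,0)$ | $z=(0,1)$ |
|---|---|---|---|---|---|---|
| 1, 2 | 2 | 0.11 | 21, 21 | 21, 21 | 20, 22 | 22, 20 |
| 1 | 22 | 2.2 | 2.2, 21 | 2, 21 | 2, 22 | 2.2, 20 |
| 2 | 19 | 0.11 | 2.2, 2 | 2, 2 | 2, 3 | 2.2, 1 |
| 1, 2 | 2 | 0.11 | 1.1, 1.1 | 1, 1 | 10/7, 11/7 | 22/35, 4/7 |
| 2 | 22 | 0.11 | 1.1, 0.11 | 1, 0.1 | 10/7, 0.11 | 22/35, 0.1 |

The launch increases the sellers' consumption by $0.1$ and $0.01$, so $\mathrm{GTE}=0.055$. Treating seller 1, however, lowers its consumption by $23/70$ when $z_2=0$ and by $26/70$ when $z_2=1$. Equation (1) gives

$$\mu^{NE}=\frac12\Big(0.01-\frac{23+3p}{70}\Big).$$

This is negative for every $p$. At $p=1/2$ it equals $-0.17$, about three times the true effect and of the opposite sign.

## 6 Conclusion

Under multiplicative pacing, the naive design weakly overestimates in every market exactly when the headroom is nondecreasing. Log-convex curves therefore give a sharp bracket for the effect of a uniform boost, while budgeted curves give no guarantee even on the sign of the naive estimate.

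These are worst-case results with time-varying traffic, and they do not say how often reversals occur in practice. We also have not determined $\mathcal K$ for a large boost of an unbudgeted curve whose headroom decreases somewhere. Theorem 1 gives underestimation in that case, but sign reversal remains open.

## Appendix A: Proofs

For a pacing curve, put $\Lambda=-\log\lambda$, $h=\Lambda'>0$ and $g=h\circ\Lambda^{-1}$. The function $\Lambda$ maps $[0,B)$ increasingly onto $[\Lambda(0),\infty)$, and $g$ is locally Lipschitz. The curve is log-convex exactly when $h$ is nonincreasing.

### A.1 Existence, Comparison, and Proof of Proposition 1

We use a standard existence theorem (Deimling, 1992, §5). Let $F(t,s)$ be a bounded set-valued map with nonempty compact convex values, measurable in $t$ and upper semicontinuous in $s$. Then $S'\in F(t,S)$ has an absolutely continuous solution on $[0,H]$ from every initial point.

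Extend each curve by $\lambda(0)$ below zero and by $0$ from $B$ onward. The shares allowed by (R1) and (R2) form a nonempty compact convex set. This set has a closed graph as a function of the scores and reserves, because small perturbations cannot create new maximizers or destroy strict inequalities. So a trajectory exists. Since $\hat e_i$ is bounded and $\inf R>0$, each state stays in a compact subset of its curve's domain.

Let $x_i=\Lambda_i(S_i)$, where $\Lambda_i$ comes from the curve used in $r_i$. Then

$$r_i=\hat e_ie^{-x_i},\qquad x_i'=e_i\,g_i(x_i)I_i.$$

**Lemma 1.** *Consider two trajectories with the same estimated scores, marking the second with tildes. Suppose that, for every $i$, we have $x_i(0)\le\tilde x_i(0)$, $R_i\ge\tilde R_i$, and $g_i\le\tilde g_i$ on $[\tilde x_i(0),\infty)$, and that the true metrics agree. Then $x(t)\le\tilde x(t)$ for all $t$.*

*Proof.* The function $M(t)=\max_i(x_i(t)-\tilde x_i(t))$ is Lipschitz. Take an interior time at which $M>0$, the dynamics hold, and $M$ and all states are differentiable. Let $K$ be the set of indices attaining the maximum. For $i\in K$, the nonnegative function $M-(x_i-\tilde x_i)$ vanishes at this time, so $x_i'-\tilde x_i'=M'$.

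We claim that $I_i\le\tilde I_i$ for some $i\in K$. This is clear if some $i\in K$ has $I_i=0$. Otherwise, (R1) gives $r_i=\max_jr_j$ and $r_i\ge R_i>0$ for all $i\in K$. Since $\tilde r_j=r_je^{x_j-\tilde x_j}$, the maximizers of $\tilde r$ are exactly the members of $K$, and each has $\tilde r_i>\tilde R_i$. Thus $\sum_{i\in K}\tilde I_i=1\ge\sum_{i\in K}I_i$, which proves the claim.

For such an $i$,

$$M'=e_i\big(g_i(x_i)I_i-\tilde g_i(\tilde x_i)\tilde I_i\big)\le e_i\big(g_i(x_i)-g_i(\tilde x_i)\big)I_i\le CM,$$

where $C$ does not depend on time. Since $M(0)\le0$, Grönwall's inequality applied to $\max(M,0)$ gives $M\le0$. ∎

Applying the lemma in both directions to one system proves uniqueness. Under interleaving, treating more sellers only lowers effective reserves, so the lemma shows that $Y^{CE}$ is monotone. Each direct effect in (1) then lies between $0$ and $Y_i(\mathbf 1)-Y_i(\mathbf 0)$. This proves Proposition 1. ∎

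### A.2 Proofs of Theorem 1 and Corollary 1

Let $D(s)=s+d(s)$. Differentiating $\Lambda^T(D(s))=\Lambda^C(s)$ gives

$$D'(s)=\frac{h^C(s)}{h^T(D(s))}=\frac{g^C(\Lambda^C(s))}{g^T(\Lambda^C(s))}.\tag{2}$$

**(a) implies (b).** By (2), we have $g^T\le g^C$ on $[\Lambda^C(0),\infty)$. Also $\Lambda^T(0)\le\Lambda^C(0)$. Two applications of Lemma 1 give

$$x^{\mathbf 1}(t)\le x^{z}(t)\le x^{\mathbf 0}(t),$$

where superscripts denote naive assignments. A treated seller uses the same curve on both sides of the first inequality, and a control seller does so in the second. Inverting these curves gives (b).

**(b) implies (c).** By (b), each direct effect in (1) is at least $Y_i(\mathbf 1)-Y_i(\mathbf 0)$.

**(c) implies (a).** Suppose $d'(s)<0$ for some $s$. For $s'>s$, set

$$\delta=\frac{d(s)-d(s')}2,\qquad \tau=\frac{s'-s+D(s')-D(s)}2.$$

Choose $s'$ close enough to $s$ that $\delta>0$, $s+\tau<B^C$ and $D(s)+\tau<B^T$.

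Take two sellers, with $e_i=\hat e_i=1$ when eligible and $e_i=\hat e_i=0$ otherwise. First make each eligible alone for a long time, with reserve $\lambda^C(s)$. This gives $S_i=s+d(s)z_i$, and the two multipliers are equal. Then make both eligible for time $2\tau$, with a reserve too small to bind. The multipliers stay equal, because a strictly higher one would receive all traffic and fall.

If $z_1=z_2$, each seller gains $\tau$ in this last period. Otherwise the control seller ends at $s'$ and the treated seller at $D(s')$, so they gain $\tau+\delta$ and $\tau-\delta$ respectively. Every direct effect equals $d(s)-\delta$, whereas $\mathrm{GTE}=d(s)$. So (c) fails. ∎

For a uniform boost, (2) shows that (a) means $h(D(s))\le h(s)$ for all $s$. As $\alpha$ ranges over $(1,\infty)$, the point $D(s)$ ranges over $(s,B)$. Hence (a) holds for all $\alpha$ exactly when $h$ is nonincreasing. If $B<\infty$, then $d(0)>0$ while $d(s)<B-s\to0$, so (a) fails for every $\alpha$. This proves Corollary 1. ∎

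### A.3 Building Markets from Sessions

From now on the boost is uniform, and $a=\log\alpha$. A *regime* is a design together with an assignment of all sellers. Encode it by $(u,v)=(z,z)$ for the naive design and by $(u,v)=(\mathbf 0,z)$ for interleaving. In every regime,

$$x_i=\Lambda(S_i)-au_i,\qquad R_i=Re^{-a(v_i-u_i)}.$$

We build markets by concatenating *sessions*. A session has a length $\tau$ and a reserve $R=e^{-c_0}$. One *active* seller $j$ has $e_j=\hat e_j=1$. Each seller $i$ in a set $G$ of *bystanders* has $\hat e_i=e^{-c_i}$ and $e_i=0$. All other inputs are zero.

Only $S_j$ can change during the session. It grows at unit rate while $x_j<\theta$, and it cannot grow while $x_j>\theta$, where

$$\theta=\min\Big\{c_0+a(v_j-u_j),\ \min_{i\in G}(x_i+c_i)\Big\}.\tag{3}$$

The parameters of a session must be the same in all regimes. Since there are finitely many regimes, the following operations are available.

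- **Add.** If $S_j+\tau<B$ in all regimes, taking $G=\emptyset$ and $c_0$ large adds $\tau$ to $S_j$.
- **Raise.** Taking $\tau$ large replaces $x_j$ by $\max(x_j,\theta)$. If $G\ne\emptyset$, a large $c_0$ removes the reserve term from (3).
- **Copy.** For $i\neq j$ and any sufficiently large constant $C$, a raise with bystander $i$ sets $x_j=x_i+C$, whatever the assignment of $j$.

Budgeted curves allow one more operation.

**Lemma 2.** *Let $B<\infty$, and let $U$ be a nonempty proper subset of the regimes. Suppose every value of $S_j$ on $U$ exceeds every value outside $U$. For any $M>0$, there is a session after which every value of $\Lambda(S_j)$ on $U$ exceeds every value outside $U$ by at least $M$. Outside $U$, the session adds a constant to $S_j$.*

*Proof.* Let $\tau=B-\min_US_j$. Outside $U$ we have $S_j+\tau<B$. Take no bystanders, and let $c_0$ be $M$ plus the largest value of $\Lambda(S_j+\tau)$ outside $U$. By (3), the seller consumes as long as $\Lambda(S_j)<c_0+av_j$.

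Outside $U$, it therefore consumes the full amount $\tau$. On $U$, consuming $\tau$ would take it to $B$ or beyond. So it stops earlier, with $\Lambda(S_j)\ge c_0$. ∎

### A.4 Proof of Theorem 2

Running two markets consecutively on disjoint sellers adds their vectors $N(\mu^{CE},\mathrm{GTE},\mu^{NE})$. Hence $\mathcal K$ is a closed convex cone. Proposition 1 and Theorem 1 show that it is contained in the stated sets. It remains to produce the generators $(1,1,1)$, $(0,1,1)$ and $(0,0,1)$, and for part (b) also $(0,0,-1)$.

**The first three generators.** Take sellers $0,\dots,n$. Raise seller $0$ against the reserve with $c_0=\Lambda(0)$, so that $\Lambda(S_0)=\Lambda(0)+av_0$. Then raise each $x_i$, for $i\ge1$, to $x_0$. This gives

$$\Lambda(S_i)=\Lambda(0)+a(v_0-u_0+u_i).$$

Thus $Y_0=d(0)z_0$ under both designs. For $i\ge1$, we have $Y_i^{NE}=d(0)z_i$ and $Y_i^{CE}=d(0)z_0$. The triple is $d(0)\big(\tfrac1{n+1},1,1\big)$. The case $n=0$ and the limit $n\to\infty$ give the first two generators.

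Now take $n=1$ and omit the session of seller $0$. Then $Y_1^{NE}=d(0)z_1(1-z_0)$, and all other outcomes are zero. This gives $(0,0,1)$.

**The last generator for small boosts.** If $\lambda$ is not log-convex, choose $s_1<s_2$ with $h(s_1)<h(s_2)$. For small $y\ge0$, define

$$\phi(y)=\Lambda\Big(\Lambda^{-1}\big(\Lambda(s_1)+y\big)+s_2-s_1\Big).$$

Since $\phi'(0)=h(s_2)/h(s_1)>1$, there is $a_0>0$ such that $\phi$ is defined and $\phi'>1$ on $[0,2a_0]$. Put $\alpha_0=e^{a_0}$ and let $a<a_0$. Run the following sessions on sellers $0,\dots,n$.

1. Add $s_1$ to every seller.
2. For $i=n,\dots,1$ in this order, raise $x_i$ to $x_{i-1}+a$. This target is at least $\Lambda(s_1)\ge x_i$, so afterwards $\Lambda(S_i)=\Lambda(s_1)+a(1+u_i-u_{i-1})$.
3. Add $s_2-s_1$ to sellers $1,\dots,n$. Now $x_i=\phi\big(a(1+u_i-u_{i-1})\big)-au_i$ for $i\ge1$.
4. For $i=0,\dots,n-1$ in this order, copy $x_{i+1}+C$ into $x_i$. One constant $C$, independent of $n$, suffices for all these copies.

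For $i<n$, write $\sigma=u_{i+1}-u_i\in\{-1,0,1\}$. Then

$$\Lambda(Y_i)=C+\phi\big(a(1+\sigma)\big)-a\sigma,$$

which is strictly increasing in $\sigma$. Under the naive design, treating seller $i$ lowers $\sigma$ by one. So each of these $n$ sellers has direct effect at most $-\delta$, for some $\delta>0$ independent of $n$. The direct effect of seller $n$ is bounded independently of $n$. Hence $\mu^{NE}<0$ for large $n$.

Under interleaving $u=\mathbf 0$, so no outcome depends on $z$. Thus $\mu^{CE}=\mathrm{GTE}=0$, and $(0,0,-1)\in\mathcal K$.

**The last generator for budgeted curves.** We use Theorem 3, whose proof does not rely on Theorem 2. Take $n=2$ and $\beta\in(s^*,B)$. Let every table entry equal $\beta$, except that $y_1^{NE}(1,0)=y_2^{NE}(0,1)=s^*$. As $\eta\to0$, the triples of the resulting markets converge to

$$\Big(0,\ 0,\ -\tfrac2{11}(1-p)(\beta-s^*)\Big).$$

So $(0,0,-1)\in\mathcal K$ for every $\alpha>1$. ∎

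### A.5 Proof of Theorem 3

Condition (b) implies (a), by Proposition 1 and the agreement of the designs at the two global assignments.

Assume (a). Besides the main sellers $k=1,\dots,n$, use auxiliary sellers $m_k$, $b_{k1}$, $b_{k2}$, $b_{k3}$ for each $k$, and one further seller $w$. Begin by adding $B-\eta$ to every auxiliary seller. Their outcomes then lie in $[B-\eta,B)$, whatever sessions follow. For a regime $\omega$, let $y(\omega)$ be the outcome vector that the tables prescribe for the main sellers.

**Step 1: Encode the regime so that the target is monotone.** Put $\sigma_k=u_k-u_{k+1}$, with indices taken cyclically over the main sellers. The pair $(\sigma_k,v_k)$ takes exactly four values, which form a chain in the coordinatewise order:

$$(-1,0)<(0,0)<(0,1)<(1,1).$$

Call these $(\sigma^\ell,v^\ell)$ for $\ell=0,1,2,3$, and let $L_k(\omega)$ be the index of the pair in regime $\omega$. We claim that

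$$L(\omega)\le L(\omega')\quad\Longrightarrow\quad y(\omega)\le y(\omega').\tag{4}$$

The hypothesis gives $\sigma\le\sigma'$, and $v\le v'$ on the main sellers. Both $\sigma$ and $\sigma'$ sum to zero, so $\sigma=\sigma'$.

If $\sigma\ne\mathbf 0$, both regimes are naive. Their main assignments are nonconstant binary vectors that differ by a constant, so they are equal and $y(\omega)=y(\omega')$.

If $\sigma=\mathbf 0$, each regime is either an interleaving regime or a naive one with a constant main assignment. By (a), the targets are $y^{CE}(v_1,\dots,v_n)$ and $y^{CE}(v_1',\dots,v_n')$, and these are ordered. This proves (4).

**Step 2: Store the code in the main sellers.** Copy each $x_k=\Lambda(0)-au_k$ into $m_k$. The sellers $m_k$ are never active again.

A raise of seller $k$ replaces $\Lambda(S_k)$ by $\max\{\Lambda(S_k),\theta+au_k\}$. In $\theta+au_k$, bystander $m_k$ supplies a term $c$, bystander $m_{k+1}$ supplies a term $c'+a\sigma_k$, and the reserve supplies a term $c''+av_k$. The three constants are arbitrary. For $\ell=1,2,3$, we can therefore raise $\Lambda(S_k)$ to

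$$\Lambda(0)+\frac{a\ell}3+a\min\{0,\ \sigma_k-\sigma^\ell,\ v_k-v^\ell\}.$$

This target equals $\Lambda(0)+a\ell/3$ if $L_k\ge\ell$, and is at most $\Lambda(0)$ otherwise. After the three sessions, $\Lambda(S_k)=\Lambda(0)+aL_k/3$.

**Step 3: Amplify and copy the code.** For $\ell=3,2,1$ in this order, apply Lemma 2 to seller $k$ with $U=\{L_k\ge\ell\}$ and $M=3a$, and then copy $x_k$ into $b_{k\ell}$. The hypothesis of the lemma holds each time. Indeed, each application leaves the regimes in $U$ above all others and translates the remaining states by a constant.

Since $\Lambda(S_k)-x_k\in\{0,a\}$, each copy retains a gap of at least $2a$. So there are constants $\gamma_{k\ell}$ such that

$$x_{b_{k\ell}}-\gamma_{k\ell}\ge2a\ \text{ if }L_k\ge\ell,\qquad x_{b_{k\ell}}-\gamma_{k\ell}\le0\ \text{ if }L_k<\ell.\tag{5}$$

The sellers $b_{k\ell}$ are never active again.

**Step 4: Reset the main sellers.** The index $L_k$ determines $v_k$. Hence, throughout Step 3, $S_k$ is a function of $L_k$ that depends only on $\lambda$ and $\alpha$. Let $s^*<B$ be the largest of its four final values. Using bystander $m_k$, raise $\Lambda(S_k)$ to $\Lambda(s^*)$. Now $S_k=s^*$ in every regime.

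**Step 5: Produce the outcomes.** Handle the main sellers one at a time. For seller $i$, list $s^*$ and the values of $y_i$ as $s^*=\beta_0<\beta_1<\dots<\beta_q$. For $j=1,\dots,q$, we add $\beta_j-\beta_{j-1}$ to $S_i$ exactly in the regimes of

$$U=\{\omega:y_i(\omega)\ge\beta_j\}.$$

By induction, stage $j$ then ends with $S_i=\min(y_i(\omega),\beta_j)$. If $U$ contains every regime, an ordinary addition suffices. Otherwise define

$$F=\max_{\omega^*\in U}\ \min_{(k,\ell):\,1\le\ell\le L_k(\omega^*)}\big(x_{b_{k\ell}}-\gamma_{k\ell}\big).$$

Each minimum has at least one term, because $\sum_k\sigma_k=0$ forces some $L_k\ge1$.

In a regime $\omega\in U$, choosing $\omega^*=\omega$ and using (5) gives $F\ge2a$. In a regime $\omega\notin U$, (4) shows that for every $\omega^*\in U$ some $k$ has $L_k(\omega)<L_k(\omega^*)$. So (5) gives $F\le0$.

Raise $w$ once for each $\omega^*\in U$, to the corresponding minimum plus a common large constant $C$. This sets $x_w=F+C$. Thus $\Lambda(S_w)\ge C+2a$ on $U$, and $\Lambda(S_w)\le C+a$ outside $U$. Apply Lemma 2 to $w$ with $M=\Lambda(\beta_q)-\Lambda(s^*)+2a$. Afterwards there is a constant $c_w$ with

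$$x_w+c_w\ge\Lambda(\beta_q)\ \text{ on }U,\qquad x_w+c_w\le\Lambda(s^*)-a\ \text{ outside }U.$$

Run a session of length $\beta_j-\beta_{j-1}$ with active seller $i$, bystander $w$ with offset $c_w$, and $c_0$ large. On $U$, we have $x_i\le\Lambda(S_i)<\theta$ as long as $S_i<\beta_q$, so the seller consumes throughout. Outside $U$, we have $x_i\ge\Lambda(s^*)-a\ge\theta$, so it consumes nothing.

After the last stage, $S_i=y_i(\omega)$ in every regime. These stages change only $S_i$ and $S_w$, so they can be repeated for each main seller. ∎

### A.6 Proof of Remark 1

Consider any market built from sessions. In each session, replace $e_j=1$ by a nonnegative continuous function that vanishes at both ends and has integral $\tau$. Multiply the reserve and the bystanders' estimated scores by factors $e^{\epsilon_it}$, where $t$ is the time since the session began and the rates $\epsilon_i\in(0,\epsilon)$ are distinct.

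The active score is nonincreasing, while the other positive scores and the reserve grow at distinct rates. The ratio of any two is therefore strictly monotone, so there are finitely many ties. Sellers with zero score stay strictly below the reserve.

The active seller's final state lies between the results of the original session with thresholds $\theta-\epsilon\tau$ and $\theta$. That result is continuous in the threshold and the initial state. By induction over the sessions, the outcomes in every regime converge to the original ones as $\epsilon\to0$.

Between sessions, insert a pause of unit length with all $e_i=0$. Number the sellers $1,\dots,N$ and interpolate $R$ and the $\hat e_i$ linearly across the pause. Add $t(1-t)$ to $R$, and add $(t(1-t))^{i+1}$ to $\hat e_i$. All inputs are now continuous. During a pause the states are constant, so the scores and the reserve are polynomials of distinct degrees and tie only finitely often. ∎
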